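# The Complexity of Learning with Abstention in Optimality Theory: Tight Bounds for Two Candidates or Bounded Violations

Claude

*Autonomous unpublished manuscript*

*How much data does a learner in Optimality Theory (OT) save if it may sometimes decline to answer? Suppose that a learner trained on random examples from a ranking of $k$ constraints may err with probability $\epsilon$ and abstain with probability $\eta$, where $\epsilon\le\eta\le 1/8$. For systems with two candidates per input, and for systems with any number of candidates but a fixed bound on violation counts, I show that the optimal worst-case sample size is of the order of the smaller of $k/(\epsilon\log(2\eta/\epsilon))$ and $2^k/(\eta\sqrt k)$. Abstention thus saves exactly a logarithmic factor until $\epsilon/\eta$ is exponentially small in $k$. With weighted constraints, two candidates, and unrestricted violation counts, it saves only a constant factor. The difference between the two models is invisible to the Vapnik-Chervonenkis dimension.*

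## 1. Introduction

Given a set CON of $k$ constraints in Optimality Theory (OT; Prince and Smolensky 1993), how many examples does a learner need before its answers can be trusted? Riggle (2009) proves that a shatterable set of Elementary Ranking Conditions (ERCs) has at most $k-1$ members.[^1] Combining this Vapnik-Chervonenkis dimension (VCD) with the work of Blumer et al. (1989), he obtains a sample size of order $(k/\epsilon)\log(1/\epsilon)$ for error $\epsilon$. He closes with the ERC-union learner, which accumulates the ranking conditions in its data.

The accumulated conditions will often leave the winner for a new input unsettled. A learner can then guess, or it can withhold judgment. In this article, I determine how far the second option can improve the sample bound.

A **system** consists of a countable set of inputs, a nonempty candidate set $\mathrm{GEN}(x)$ for each input $x$, and $k$ constraints that assign natural numbers to candidates. Candidates for the same input with identical violations are identified. A ranking $\mathcal R$ then selects a unique **winner** $\mathcal R(x)$, the candidate whose violations are lexicographically least when read in the order $\mathcal R$.

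**Definition 1**
A learner knows the system and receives $m$ pairs $(x,\mathcal R(x))$ whose inputs are drawn independently from a distribution $\pi$. Given a further input drawn from $\pi$, it either names a candidate or abstains. It is an **$(\epsilon,\eta)$-learner** if, for every $\mathcal R$ and $\pi$, it names a wrong candidate with probability at most $\epsilon$ and abstains with probability at most $\eta$. Probabilities are taken over the training text, the test input, and any random choices of the learner.

**Definition 2**
A system has **spread** at most $v$ if no constraint takes more than $v+1$ distinct values on the candidates for any one input.

Every system with at most two candidates per input has spread at most 1, whatever its violation counts. This is the setting in which each datum is a single ERC. A system whose violation counts never exceed $v$ has spread at most $v$, however many candidates it has.

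Write $B_k=\binom{k}{\lfloor k/2\rfloor}$, which is of order $2^k/\sqrt k$. I will show that, for any fixed bound on the spread and for $\epsilon\le\eta\le1/8$, the optimal sample size in the worst case over systems is

$$\Theta\left(\min\left\{\frac{k}{\epsilon\log_2(2\eta/\epsilon)},\ \frac{B_k}{\eta}\right\}\right).\tag{1}$$

The first term is read as infinite when $\epsilon=0$. At a fixed abstention rate, the logarithm in Riggle's bound can thus be moved from the numerator to the denominator. No learner does better with subexponentially many examples. For unrestricted spread, my upper and lower bounds differ by a factor of $O(\log k)$.

The best earlier bounds that I know of come from general results. For two candidates, $O(k/\epsilon)$ examples suffice without abstention (Haussler, Littlestone, and Warmuth 1994). The voting rule of Sayedi, Zadimoghaddam, and Blum (2010) answers when nearly all surviving hypotheses agree. Applied to the $k!$ rankings, it gives $O(k\log k/(\epsilon\log(2\eta/\epsilon)))$, which is no improvement in order as long as $\eta/\epsilon$ is polynomial in $k$. I remove the factor $\log k$ by showing that, for bounded spread, the winners in one half of a random text determine the winners in the other half up to $O(k)$ bits on average, however long the text is.

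Learning with $\epsilon=0$ goes back to Rivest and Sloan (1988; see also El-Yaniv and Wiener 2010). Its cost is governed by the star number of the class (Hanneke and Yang 2015; Hanneke 2016), and it is exponential for Boolean conjunctions (Kivinen 1995). Zhang and Chaudhuri (2016) characterize the trade-off between errors and abstentions on adversarial sequences. Closest to the present setting, Jiang (2026) compares learners with and without abstention on random data for several standard classes, and finds only a constant-factor gain for halfspaces on large samples.

## 2. Independent Ranking Conditions

The main result will be given in Section 4. This section supplies the notation and settles how much can be left undetermined by a union of ERCs.

For candidates $a$ and $b$ with the same input, the ERC $erc(a,b)$ has a W at each constraint that prefers $a$, an L at each constraint that prefers $b$, and an $e$ elsewhere (Prince 2002). An ERC is **false** of a ranking if its highest-ranked coordinate other than $e$ is an L. Otherwise it is **true**. Candidate $a$ wins iff $erc(a,b)$ is true for all of its competitors $b$.

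**Definition 3**
Let $P\subseteq\mathrm{CON}$ and $C\notin P$. An ERC **blocks** $C$ at $P$ if it has an $e$ at every member of $P$ and an L at $C$.

An ERC is true of a ranking iff it blocks no constraint at the set of constraints ranked above that constraint.

**Lemma 1**
a. An ERC that does not block $C$ at $P$ does not block $C$ at any larger set.
b. If an ERC is true of $\mathcal R$ and $P\ne\mathrm{CON}$, then it does not block, at $P$, the constraint outside $P$ that $\mathcal R$ ranks highest.

Proof: Part (a) is immediate. For (b), let $C$ be that constraint. Everything above $C$ lies in $P$, so an ERC that blocked $C$ at $P$ would be false of $\mathcal R$. □

Shatterability requires that any subset of an ERC set can be made false while the rest stays true. For a learner that must not err, a weaker property is what matters.

**Definition 4**
An ERC set is **independent** if some ranking makes all of its members true and, for each member, some ranking makes that member alone false.

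**Theorem 1**
An independent set of $k$-length ERCs has at most $B_k$ members. There are independent sets with $(1-o(1))B_k$ members as $k\to\infty$.

The upper bound can be extracted from the theory of critical circuits of antimatroids (Korte, Lovász, and Schrader 1991), which Merchant and Riggle (2016) connect to ERC sets. I give a direct version of that argument.

Proof: Let $\Omega$ be independent. Call $P\subseteq\mathrm{CON}$ *reachable* if its members can be listed so that no ERC in $\Omega$ blocks any of them at the set of its predecessors. By Lemma 1(a), unions of reachable sets are reachable.

Fix $\alpha\in\Omega$ and a ranking of which $\alpha$ alone is false. Let $\ell_\alpha$ be the highest constraint in this ranking at which $\alpha$ is not $e$. The constraints above $\ell_\alpha$ form a reachable set on which $\alpha$ is all $e$. Let $P_\alpha$ be the largest reachable set on which $\alpha$ is all $e$. By Lemma 1(a), $\alpha$ is the only member of $\Omega$ that blocks $\ell_\alpha$ at $P_\alpha$.

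Let $U_\alpha$ consist of the constraints outside $P_\alpha$ that nothing in $\Omega$ blocks at $P_\alpha$, and put $K_\alpha=U_\alpha\cup\{\ell_\alpha\}$. Two facts follow.

(i) Every reachable set that is not contained in $P_\alpha$ meets $U_\alpha$. Indeed, its first listed member outside $P_\alpha$ is unblocked at a subset of $P_\alpha$. Hence $P_\alpha$ is the largest reachable set disjoint from $U_\alpha$.

(ii) Exactly one subset of $K_\alpha$ fails to have the form $P\cap K_\alpha$ with $P$ reachable, namely $\{\ell_\alpha\}$. This subset is missing by (i). Any subset of $U_\alpha$ can be appended to $P_\alpha$. By the maximality of $P_\alpha$, the ERC $\alpha$ has no $e$ in $U_\alpha$, so $\ell_\alpha$ can be appended after any nonempty subset of $U_\alpha$.

Suppose that $K_\beta\subseteq K_\alpha$. Every $T\subseteq K_\alpha$ with $T\cap K_\beta=\{\ell_\beta\}$ is then a missing subset of $K_\alpha$. By (ii) there is only one such $T$, so $K_\alpha=K_\beta$ and $\ell_\alpha=\ell_\beta$. Now (i) gives $P_\alpha=P_\beta$, and the uniqueness of the blocker gives $\alpha=\beta$. The sets $K_\alpha$ are therefore distinct, and none contains another. Sperner's (1928) theorem says that such a family of subsets of a $k$-element set has at most $B_k$ members.

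For the construction, let $k$ be large, $r=\lfloor\log_2k\rfloor$, and $n=k-r$. Divide CON into $n$ plain constraints and special constraints $z_1,\dots,z_r$. Let $G_i$ contain the plain constraints together with $z_1,\dots,z_{i-1}$, and put $t_i=\lfloor n/2\rfloor+i^2<n$. For each $X\subseteq G_i$ of size $t_i$, let $\alpha_{i,X}$ have an L at $z_i$, W's on $G_i- X$, and $e$'s elsewhere.

The ERCs with index $i$ are all true iff more than $t_i$ members of $G_i$ outrank $z_i$. Ranking the plain constraints first therefore makes every ERC true. To falsify $\alpha_{i,X}$ alone, use the following order: the plain members of $X$, the special members of $X$, then $z_i$, the other plain constraints, and the other special constraints. Exactly the members of $X$ outrank $z_i$, so $\alpha_{i,X}$ is the only false ERC with index $i$. Each $z_j\in X$ lies below at least $t_i-(i-1)>t_j$ plain constraints. Each remaining special constraint lies below all $n$ of them.

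The set is thus independent. Because $r^2=o(\sqrt k)$, Stirling's formula gives its size as

$$\sum_{i=1}^r\binom{n+i-1}{t_i}=(1+o(1))\sqrt{\frac{2}{\pi k}}\ \sum_{i=1}^r2^{n+i-1}=(1+o(1))B_k.\qquad\square$$

The **cautious ERC-union learner** answers only if all rankings consistent with its training text select the same winner for the test input.

**Corollary 1**
In every system, the cautious ERC-union learner never errs, and after $m$ examples it abstains with probability at most $B_k/(m+1)$.

Proof: I use the usual leave-one-out argument (cf. Hanneke 2016). Among $m+1$ examples, call one undetermined if some ranking gets it wrong and gets all of the others right. For each undetermined example, fix such a ranking and an ERC of the example's winner that is false of it. These ERCs are distinct and form an independent set, so there are at most $B_k$ of them. The learner abstains only if the test example is undetermined, and the $m+1$ examples are exchangeable. □

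## 3. The Cost of Rare Exceptions

The lower bound uses many groups of inputs, each of which may conceal one exception. A learner that has not seen the exception cannot afford to abstain on the whole group. A single such group is a star in the sense of Hanneke and Yang (2015).

**Definition 5**
A **$(J,N)$-array** consists of distinct two-candidate inputs $x_{b,j}$, for $1\le b\le J$ and $1\le j\le N$, together with a one-candidate input $x_0$. Each $x_{b,j}$ has a *default* candidate and an *exceptional* candidate. For every $(j_1,\dots,j_J)\in\{0,\dots,N\}^J$, there must be a grammar that selects the exceptional candidate for $x_{b,j}$ if $j=j_b$, and the default otherwise.

**Lemma 2**
Let $0<\eta\le1/8$ and $0\le N\epsilon\le\eta$. If a system contains a $(J,N)$-array, then every $(\epsilon,\eta)$-learner for it needs $m\ge JN/(32\eta)$.

Proof: Put $\mu=8\eta$. Give each $x_{b,j}$ probability $\mu/(JN)$, and give the rest to $x_0$. Choose the $j_b$ independently, with $j_b=0$ with probability $1/2$ and $j_b$ uniform on $\{1,\dots,N\}$ otherwise. The learner's guarantees hold on average over this choice of grammar.

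Let $p_{b,j}$ be the probability that the learner names the default when tested on $x_{b,j}$, given that $j_b=0$. Let $p$ be the average of the $p_{b,j}$. When $j_b=0$, any other response is an error or an abstention. Hence

$$\frac\mu2(1-p)\le\epsilon+\eta\le2\eta,$$

and so $p\ge1/2$.

Now change $j_b$ from $0$ to $j$, keeping the other indices, the training inputs, and the learner's random choices fixed. The training text changes only if it contains $x_{b,j}$, which has probability at most $m\mu/(JN)$. Given $j_b=j$, the learner therefore names the default for $x_{b,j}$ with probability at least $p_{b,j}-m\mu/(JN)$, and this answer is now wrong. Since $j_b=j$ has probability $1/(2N)$, summing over test inputs gives

$$\epsilon\ \ge\ \frac{\mu}{2N}\left(\frac12-\frac{m\mu}{JN}\right).$$

We have $2N\epsilon/\mu\le1/4$, so $m\mu/(JN)\ge1/4$, as required. □

Let $\mathcal E_k$ be the following system. For each constraint $z$ and each nonempty $A\subseteq\mathrm{CON}-\{z\}$, it has an input $(z,A)$ with two candidates. The default violates $z$ once, the exceptional candidate violates each member of $A$ once, and there are no other violations. The exceptional candidate wins iff $z$ outranks all of $A$. The system also has a one-candidate input $x_0$.

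**Example 1**
The input $(z,\{C_1,C_2\})$ has this tableau.

| | $C_1$ | $C_2$ | $C_3$ | $z$ |
|---|---|---|---|---|
| default | | | | * |
| exceptional | * | * | | |

Under $C_3\gg z\gg C_1\gg C_2$, this input is an exception. The inputs $(z,\{C_1,C_3\})$ and $(z,\{C_2,C_3\})$ keep their defaults.

**Theorem 2**
Let $k\ge2$, $0\le\epsilon\le\eta$, and $0<\eta\le1/8$. Every $(\epsilon,\eta)$-learner for $\mathcal E_k$ needs

$$m\ \ge\ \min\left\{\frac{k}{384\,\epsilon\log_2(2\eta/\epsilon)},\ \frac{B_k}{64\,\eta}\right\}.$$

Proof: I first show that $\mathcal E_k$ contains a $(\lfloor k/s\rfloor,N)$-array whenever $2\le s\le k$ and $1\le N\le B_{s-1}$. Take $\lfloor k/s\rfloor$ disjoint blocks of $s$ constraints. In block $b$, choose a constraint $z_b$ and $N$ distinct subsets $A_{b,j}$ of the other members, each of size $\lceil(s-1)/2\rceil$. Put $x_{b,j}=(z_b,A_{b,j})$.

To realize $j_b=0$, rank $z_b$ last in its block. To realize $j_b=j$, let the members of the block below $z_b$ be exactly $A_{b,j}$. No other chosen subset is contained in $A_{b,j}$, so there is just one exception. The blocks can be ordered independently of one another, which yields the array.

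If $\epsilon B_{k-1}\le\eta$, take $s=k$ and $N=B_{k-1}\ge B_k/2$. Lemma 2 gives $m\ge B_k/(64\eta)$.

Otherwise take $N=\lfloor\eta/\epsilon\rfloor\ge\eta/(2\epsilon)$, and let $s\ge2$ be least with $B_{s-1}\ge N$. Then $s\le k$. Because $B_{2h}\ge2^h$, we also have $s\le2\log_2N+3\le3\log_2(2\eta/\epsilon)$. Lemma 2 and $\lfloor k/s\rfloor\ge k/(2s)$ give the first bound. □

The logarithm arises because a block of ranked constraints needs about $\log N$ members to offer $N$ possible exceptions in this construction. Weighted constraints need only two. In Harmonic Grammar (HG), a grammar assigns positive weights to the constraints, and the candidate with the least weighted sum of violations wins. Definition 1 and Lemma 2 apply unchanged to the weightings that produce no ties. The next statement translates a known obstacle for halfspaces (El-Yaniv and Wiener 2010; Jiang 2026) into tableaux, and I include it for comparison.

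**Corollary 2**
For each $k\ge3$ there is a system, with at most two candidates per input and unbounded violation counts, in which every $(\epsilon,\eta)$-learner for HG with $0<\epsilon\le\eta\le1/8$ needs $m\ge\lfloor(k-1)/2\rfloor/(64\epsilon)$.

Proof: Use a constraint $C_0$ and $J=\lfloor(k-1)/2\rfloor$ pairs of constraints $y_b,z_b$. For every $j\ge1$, the default for $x_{b,j}$ has $4j$ violations of $y_b$. The exceptional candidate has $2$ violations of $z_b$ and $2j^2-1$ violations of $C_0$. Add a one-candidate input $x_0$.

Give $C_0$, $y_b$, and $z_b$ the weights $1$, $h_b$, and $h_b^2$, where $h_b$ is a positive integer. The penalty of the exceptional candidate minus that of the default is $2(j-h_b)^2-1$. This is never zero, and it is negative iff $j=h_b$. Taking $h_b=j_b$, or $h_b=N+1$ when $j_b=0$, gives a $(J,N)$-array for every $N$. Apply Lemma 2 with $N=\lfloor\eta/\epsilon\rfloor$. □

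## 4. The Sample Complexity of Optimality Theory with Abstention

Theorem 2 uses disjoint blocks of constraints, which might seem wasteful. A ranking carries about $k\log_2k$ bits, enough in principle to locate on the order of $k$ exceptions in groups of polynomial size. I will now show that, when the spread is bounded, no sharing of constraints can improve the construction by more than a constant factor.

Fix a target ranking $\mathcal R$ and a sequence of $2n$ inputs. Call the first $n$ inputs **old** and the others **new**. Repeated inputs are counted separately. For an input $x$ with winner $a$, the **survivors** at $P\subseteq\mathrm{CON}$ are the candidates that tie with $a$ on every member of $P$. The **floor** of a constraint $C$ in $x$ at $P$ is the least value of $C$ among those survivors.

The floor never exceeds $C(a)$, and it cannot fall as $P$ grows. Say that $x$ blocks $C$ at $P$ if some $erc(a,b)$ does. This happens iff the floor is strictly less than $C(a)$.

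**Definition 6**
The **canonical ranking** of the sequence is built in steps $t=0,\dots,k-1$, starting from $P_0=\emptyset$. At step $t$, choose the constraint of least index outside $P_t$ that none of the $2n$ inputs blocks at $P_t$. Add it to $P_t$ to form $P_{t+1}$.

This is Recursive Constraint Demotion (Tesar and Smolensky 2000), placing one constraint at a time. By Lemma 1(b), there is always a constraint to choose. Let $t(C)$ be the step at which $C$ is chosen. Let $s(C)\le t(C)$ be the first $t$ such that no *old* input blocks $C$ at $P_t$.

**Definition 7**
A step $t$ with $s(C)\le t<t(C)$ is a **rise** for $C$ if the floor of $C$ in some new input is greater at $P_{t+1}$ than at $P_t$. The **delay** $d(C)$ is the number of rises for $C$.

**Example 2**
Suppose that the one old input contributes $\langle e,\mathrm W,\mathrm L\rangle$, and that the one new input has this tableau.

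| | $C_1$ | $C_2$ | $C_3$ |
|---|---|---|---|
| cand. $a$ | * | | |
| cand. $b$ | | | * |

If $a$ wins, the canonical ranking is $C_2\gg C_3\gg C_1$. The floor of $C_1$ goes up when $C_3$ is placed, and $d=(1,0,0)$. If $b$ wins, the canonical ranking is $C_1\gg C_2\gg C_3$ and $d=(0,0,0)$. In the second case the floor of $C_3$ also goes up, but it does so while the old input still blocks $C_3$.

A delay says how long to wait without saying which inputs to wait for. This turns out to be enough, much as an acyclic orientation of a graph can be recovered from its in-degrees.

**Lemma 3**
Reconstruction Lemma. There is a procedure, depending only on the system, that recovers the winners of the new inputs from the $2n$ inputs, the winners of the old inputs, and the delay vector $d$.

Proof: Suppose that $s(C)\le t\le t(C)$. I claim that $C$ is unblocked at $P_t$ iff $d(C)$ rises for $C$ have occurred before step $t$. If $C$ is unblocked, then each of its floors already equals its value on the corresponding winner, so no further rise is possible. If $C$ is blocked, then it is blocked by a new input. That input no longer blocks $C$ at $P_{t(C)}$, so its floor must go up at one of the steps $t,\dots,t(C)-1$. Thus a rise is still to come. This proves the claim.

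The procedure now rebuilds the canonical ranking. Assume that it knows $P_0,\dots,P_t$ and the survivors of each new input at these sets. At $t=0$ this holds because every candidate survives.

For each $C\notin P_t$, the old winners reveal whether $s(C)\le t$ and, if so, the value of $s(C)$. The known survivors reveal how many rises for $C$ have occurred. By the claim, the procedure can identify the unblocked constraints, and hence the constraint $C^*$ chosen at step $t$.

Because $C^*$ is unblocked, each winner minimizes $C^*$ among the current survivors for its input. The survivors at $P_{t+1}$ are therefore exactly those minimizers, and they can be found without knowing the winner. After $k$ steps, the winner is the only survivor. □

For the rest of this section, the system has spread at most $v$, where $1\le v\le\infty$. Put

$$w=\min\{v,k\},\qquad g(w)=\log_2(w+1)+w\log_2(1+1/w).$$

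Then $g(1)=2$, and in general $g(w)\le\log_2(w+1)+1.45$.

**Lemma 4**
If the $2n$ inputs are drawn independently from any distribution, then $\mathbb E[d(C)]\le w$ for every constraint $C$.

Proof: There are fewer than $k$ steps before $C$ is chosen, so $d(C)<k$. It remains to prove that $\mathbb E[d(C)]\le v$ when $v$ is finite.

Let $b(C)$ be the number of new inputs that block $C$ at $P_{s(C)}$. Only these inputs can cause a rise, and the floor in each of them can go up at most $v$ times. Hence $d(C)\le v\,b(C)$.

Generate the sequence by drawing $2n$ inputs and then shuffling them uniformly, which leaves its distribution unchanged. The canonical ranking does not depend on the shuffle. Before shuffling, assign each input its *release time*, the first $t\le t(C)$ such that it does not block $C$ at $P_t$. List the inputs by decreasing release time, breaking ties in a fixed way.

After the shuffle, $s(C)$ is the greatest release time of an old input. Every input counted by $b(C)$ has a greater release time still, so it precedes all $n$ old inputs in the list. The input in any given new position does so with probability $1/(n+1)$. Thus $\mathbb E[b(C)]\le n/(n+1)<1$. □

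The bound in Lemma 4 does not involve $n$. It yields a forecast with small expected surprisal, the quantity that Haussler, Kearns, and Schapire (1994) study for Bayesian learners. Here the guarantee holds for every target ranking.

**Theorem 3**
In a system with spread at most $v$, and for every $n\ge1$, there is a randomized rule that uses $2n-1$ examples to assign probabilities $p$ to the candidates for the test input $x$ such that, for every $\mathcal R$ and $\pi$,

$$\mathbb E\big[-\log_2p(\mathcal R(x))\big]\ \le\ \frac{k\,g(w)}{n}.$$

Proof: Define a probability distribution on vectors $u\in\{0,1,2,\dots\}^{\mathrm{CON}}$ by

$$q(u)=\prod_{C}\frac1{w+1}\left(\frac w{w+1}\right)^{u(C)}.$$

By Lemma 4, the true delay vector satisfies $\mathbb E[-\log_2q(d)]\le k\,g(w)$.

Given the $2n$ inputs and the old winners, draw $u$ from $q$ and run the procedure of Lemma 3 with $u$ in place of $d$. If the procedure finds no constraint to place, return the winners under some fixed ranking. This defines a distribution $Q$ on sequences of candidates for the new inputs. If $a_1,\dots,a_n$ are the true new winners, then $Q(a_1,\dots,a_n)\ge q(d)>0$ by Lemma 3. The chain rule gives

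$$\sum_{i=1}^n\mathbb E\big[-\log_2Q(a_i\mid a_1,\dots,a_{i-1})\big]\ \le\ k\,g(w).\tag{2}$$

The rule chooses $i$ uniformly from $\{1,\dots,n\}$. It puts the test input in position $n+i$ and fills the other positions with the training inputs in order. It then knows all $2n$ inputs, the old winners, and $a_1,\dots,a_{i-1}$. Its forecast is $p=Q(\cdot\mid a_1,\dots,a_{i-1})$.

For each value of $i$, the resulting sequence consists of $2n$ independent draws from $\pi$. The expected surprisal is therefore the average of the $n$ terms in (2). □

**Theorem 4**
Let $k\ge2$, $0\le\epsilon\le\eta$, and $0<\eta\le1/8$. Let $m^*$ be the least $m$ such that every system with $k$ constraints and spread at most $v$ has an $(\epsilon,\eta)$-learner that uses $m$ examples. Then

$$\min\left\{\frac{k}{384\,\epsilon\log_2(2\eta/\epsilon)},\frac{B_k}{64\eta}\right\}\ \le\ m^*\ \le\ \min\left\{\frac{4k\,g(w)}{\epsilon\log_2(2\eta/\epsilon)}+1,\frac{B_k}{\eta}\right\}.$$

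In particular, $m^*$ has the order given in (1) for every fixed finite $v\ge1$. The same bounds, with $g(w)=2$, hold when only systems with at most two candidates per input are considered.

Proof: The system $\mathcal E_k$ has at most two candidates per input, and all of its violation counts are 0 or 1. The lower bound is therefore Theorem 2. Corollary 1 shows that $\lfloor B_k/\eta\rfloor$ examples suffice.

For the remaining bound, assume that $\epsilon>0$, and put

$$\rho=\frac{2\eta}{\epsilon},\qquad\theta=\rho^{-1/2},\qquad n=\left\lceil\frac{2k\,g(w)}{\epsilon\log_2\rho}\right\rceil.$$

The learner forms the forecast of Theorem 3. It names a most probable candidate if that candidate has probability at least $1-\theta$, and otherwise it abstains. Let $Z=-\log_2p(\mathcal R(x))$, so that $Z\ge0$ and $\mathbb E[Z]\le(\epsilon/2)\log_2\rho$.

If the learner errs, then the true winner has probability at most $\theta$, so $Z\ge\frac12\log_2\rho$. By Markov's inequality, this has probability at most $\epsilon$.

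If the learner abstains, then the true winner has probability less than $1-\theta$, so $Z\ge\theta/\ln2$. This has probability at most

$$\frac\epsilon2\sqrt\rho\,\ln\rho=\eta\,\frac{\ln\rho}{\sqrt\rho}\le\eta.$$

Finally, the sample size $2n-1$ is at most $4k\,g(w)/(\epsilon\log_2\rho)+1$. □

## 5. Conclusions

For data consisting of single ERCs, Theorem 4 says that $8k/(\epsilon\log_2(2\eta/\epsilon))+1$ examples suffice. In the worst case this is optimal up to an absolute constant, until the text is long enough for the cautious ERC-union learner to meet the abstention bound with no errors at all. That point is set by the size of independent ERC sets, which is asymptotically $B_k$, whereas shatterable ERC sets stop at $k-1$.

The same contrast qualifies Riggle's closing observation about the ERC-union learner. On two-candidate data, a learner that commits to one ranking consistent with the union inherits his linear bound. A learner that consults the union afresh for each input, and tosses a coin when both candidates remain possible, does not. It reproduces its training data, but its error is half the abstention probability of the cautious learner. By Theorem 2, it needs at least $B_k/(128\epsilon)$ examples to guarantee error $\epsilon\le1/16$ in $\mathcal E_k$.

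The results also bear on the comparison between ranking and weighting. Bane, Riggle, and Sonderegger (2010) argue from the VCD that the two are equally hard to learn, while Enguehard, Flemming, and Magri (2018) use generalization bounds and simulations to argue for an advantage of strict domination. Abstention gives a provable difference in optimal worst-case sample size. On the two-candidate tableaux of Corollary 2, at a fixed abstention rate $\eta\le1/8$ and for small $\epsilon$, learning a weighting takes $\Omega(k/\epsilon)$ examples. Learning a ranking on the same tableaux takes $O(k/(\epsilon\log(1/\epsilon)))$. The separation uses violation counts that grow as $\epsilon$ shrinks.

Two questions remain open. I do not know whether the factor $g(w)$ is necessary when the spread grows with $k$. Also, the learner of Section 4 sums over exponentially many delay vectors, and I do not know whether its sample size can be attained in polynomial time.

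[^1]: I cite this bound only for single ERCs, that is, for two-candidate tableaux. For candidates with several competitors, the $2(k-3)$ shattered partial orders of Duan, Ouyang, and Wang (2024), read as ERC sets, exceed $k-1$ when $k\ge6$. None of the proofs here depends on a VCD bound.
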